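# Sharp Error Bounds for Deep Approximate Policy Iteration: Slow Mixing, Intrinsic Dimension, and the Number of Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study deep approximate policy iteration (DAPI) with the minimax average Bellman error and rectified linear unit (ReLU) ResNets, run for $J$ iterations on one trajectory of length $n$. Under concentrability and Hölder completeness of order $\zeta$, we bound the $L^2$ loss of the output policy by three terms. The first is $n^{-\zeta/(d_*+2\zeta)}(\log n)^3$, where $d_*$ is the intrinsic dimension of the states. The second is $\min_m(\alpha_m+m/n)^{1/2}$, so the $\alpha$-mixing coefficients enter additively and may decay arbitrarily slowly. The third is $J^{-(\vartheta+o(1))J}$ with $\vartheta=\min\{1,\zeta/d_*\}$. It replaces the usual geometric term and needs neither an action gap nor a bounded transition density. Matching lower bounds show that no exponent can be improved. When $\alpha_m\lesssim m^{-b}$, the minimax exponent is $\chi=\min\{\zeta/(d_*+2\zeta),\,b/(2b+2)\}$, and DAPI reaches it after $(\chi/\vartheta+o(1))\log n/\log\log n$ iterations and, in the worst case, no sooner.**

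***Index Terms*— $\alpha$-mixing, deep approximate policy iteration (DAPI), error propagation, intrinsic dimension, minimax rate, reinforcement learning (RL).**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $y_+$ | Positive part of a number, vector, or signed measure. |
| $\lambda f$ | Integral of $f$ with respect to the measure $\lambda$. |
| $H$ | Effective horizon $(1-\gamma)^{-1}$. |
| $L_n$ | $\lceil\log_2 n\rceil$. Throughout, $n\ge3$ and $J\ge2$. |
| $C,c$ | Positive constants depending only on $\gamma,R_{\max},\mathcal B,B,\zeta,c_0,d_*,d$, and the number of actions (in lower bounds, also on $b$). |

## I. INTRODUCTION

Batch reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from a recorded trajectory. Approximate policy iteration alternates between fitting the action-value function of the current policy and acting greedily with respect to the fit. Its accuracy is limited by the length of the trajectory, the dependence within it, and the number of iterations.

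Kang et al. [1] analyzed deep approximate policy iteration (DAPI), in which ReLU ResNets minimize the minimax average Bellman error of [2]. Under concentrability, Hölder completeness of order $\zeta$, and mixing coefficients $\alpha_m\le\bar\alpha e^{-am^\eta}$, their main result [1, Theorem 4] is

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^2(\nu)}\lesssim \big(n^{\frac{\eta}{1+\eta}}\big)^{-\frac{\zeta}{2d+4\zeta}}(\log n)^{3/2}+\gamma^{J/2}.\tag{1}$$

Related schemes based on Bellman residual minimization are analyzed in [3] and [4]. For independent samples, regression-type rates are known for regularized policy iteration [5] and neural fitted Q-iteration [6]. For dependent samples, low intrinsic dimension is exploited in [7] and [8]. The latter obtains the exponent $\zeta/(2d_*+2\zeta)$ under exponential $\tau$-mixing, a weaker condition than exponential $\alpha$-mixing. The martingale analysis of [9] avoids mixing, but uses fresh batches and coverage by the conditional laws of the samples. For least squares, mixing affects only a burn-in time under a hypercontractivity condition [10]. The policy-loss bounds known to us for these iterative RL methods all contain a term geometric in $J$, as in [11].

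Policy iteration is also a Newton method [12]. Superlinear convergence is known for finite state spaces [13] and for inexact neural solvers of elliptic control problems [14]. Quantitative bounds exist for the scalar Newton method [15], and a superlinear method for evaluating a fixed policy is given in [16]. These results do not provide a rate that is uniform over a Hölder class of MDPs and tolerates $L^2$ evaluation errors.

In this article, we add one norm constraint on the critic in DAPI and prove

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^2(\nu)}\lesssim n^{-\frac{\zeta}{d_*+2\zeta}}(\log n)^3+\min_{m\ge1}\Big(\alpha_m+\frac mn\Big)^{1/2}+J^{-(\vartheta+o(1))J}.\tag{2}$$

Here $d_*\le d$ is the intrinsic dimension and $\vartheta=\min\{1,\zeta/d_*\}$. The consequences are as follows.

1. Even when $d_*=d$, the exponent of $n$ in (1) is multiplied by $2(1+\eta)/\eta$. The dependence on $d_*$ addresses the question left open in [1].
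2. If $\alpha_m\lesssim m^{-b}$, the exponent for independent data is attainable if and only if $b\ge2\zeta/d_*$. Below this threshold the minimax exponent is $b/(2b+2)$. DAPI is optimal up to logarithms in both regimes.
3. The iteration error decays factorially, with sharp exponent $\vartheta$. This determines the number of iterations that DAPI needs, including the leading constant. Value iteration remains geometric on the same class.
4. Without the added constraint, the loss of [1] is already minimax optimal in $L^1(\nu)$, up to logarithms.

Technically, the second and third terms of (2) both come from the fact that completeness makes the transition operator compact. Each suboptimal action matters only at error scales comparable to its gap, and compactness prevents many scales from carrying much transition mass. Compactness also lets us dominate the stationary law by a few forward images of the empirical law. Mixing is then needed only to control the visit frequencies of a fixed number of cells.

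Section II gives the background and Section III the algorithm. Section IV analyzes the sources of error, and Section V states the upper and lower bounds. Section VI concludes. The proofs are in the Appendix.

## II. BACKGROUND

### A. Markov Decision Process

Consider an MDP with states $\mathcal X=[0,1]^d$, a finite action set $\mathcal A$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Rewards lie in $[0,R_{\max}]$ and have mean $r(x,a)$. Put $\mathcal Z=\mathcal X\times\mathcal A$ and $Pv(z)=\int v(x')P(dx'|z)$. For a policy $\pi$, define

$$P^\pi Q(z)=\iint Q(x',a')\,\pi(da'|x')P(dx'|z),\qquad \mathcal T^\pi Q=r+\gamma P^\pi Q.$$

The fixed point of $\mathcal T^\pi$ is $Q^\pi$, and $Q^*=\sup_\pi Q^\pi$. The corresponding state values are $V^\pi$ and $V^*$. Greedy policies break ties by a fixed ordering of $\mathcal A$.

The data $(X_i,A_i,R_i,X_{i+1})_{i=1}^n$ form one trajectory of a behavior policy $\pi_b$. The pairs $S_i=(X_i,A_i)$ are a Markov chain with kernel $K=P^{\pi_b}$. As in [1], the chain is stationary, with marginal $\mu$. We write $\mu_n$ for the empirical law of $S_1,\dots,S_n$.

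### B. ResNet With ReLU Activation

A ReLU layer is a map $y\mapsto(Ay+w)_+$. A residual block is a map $y\mapsto y+\phi(y)$, where $\phi$ is a composition of ReLU layers. A ResNet of width $\mathcal W$ and depth $\mathcal D$ is a composition of affine maps, ReLU layers, and residual blocks, with at most $\mathcal D$ ReLU layers in total and all dimensions at most $\mathcal W$. Every feedforward network is a ResNet. Conversely, since $y=y_+-(-y)_+$, such a ResNet is a feedforward network of width $3\mathcal W$ and depth $\mathcal D$.

Fix $\mathcal B\ge HR_{\max}$. Let $\mathcal F_{\mathcal W,\mathcal D}$ consist of the functions $Q:\mathcal Z\to[-\mathcal B,\mathcal B]$ for which every $Q(\cdot,a)$ is such a ResNet. The weights are unrestricted. For $\mathcal W\ge\max\{d,2\}$ and $\mathcal D\ge2$, set

$$\mathcal G_1=\mathcal F_{\mathcal W,\mathcal D},\qquad \mathcal G_2=\mathcal F_{6\mathcal W,\mathcal D+1},\qquad \Gamma=\mathcal W^2\mathcal D^2\log(\mathcal W\mathcal D)\log n.$$

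Clipping to $[-\mathcal B,\mathcal B]$ takes one layer, so

$$\operatorname{clip}\big(t(Q-Q')\big)\in\mathcal G_2\qquad(Q,Q'\in\mathcal G_1,\ t\in\mathbb R).\tag{3}$$

## III. DEEP APPROXIMATE POLICY ITERATION

For a deterministic policy $\pi$, the empirical average Bellman error of $Q$ against a critic $O$ is

$$\widehat{\mathcal L}_\pi(Q,O)=\frac1n\sum_{i=1}^nO(S_i)\big[Q(S_i)-R_i-\gamma Q(X_{i+1},\pi(X_{i+1}))\big].$$

Let $\varrho=\min\{1,\sqrt{\Gamma/n}\}$. We use one critic class for each error norm $L^q$, $q\in\{1,2\}$:

$$\mathcal O_1=\varrho\,\mathcal G_2,\qquad \mathcal O_2=\{O\in\mathcal G_2:\|O\|_{L^2(\mu_n)}\le\mathcal B\varrho\}.$$

Note that $\mathcal O_1\subset\mathcal O_2$. Rescaling the critics does not change the minimizers, so $q=1$ gives the loss of [1] with a slightly larger critic network. The case $q=2$ localizes the critic, a device used for conditional moment models in [17].

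**Algorithm 1** Deep Approximate Policy Iteration

1. Input: the trajectory, $q\in\{1,2\}$, and $Q_0\in\mathcal G_1$.
2. For $j=1,\dots,J-1$, let $\pi_j$ be greedy for $Q_{j-1}$. Choose $Q_j\in\mathcal G_1$ minimizing $\sup_{O\in\mathcal O_q}|\widehat{\mathcal L}_{\pi_j}(Q,O)|$ to within $\mathcal B^2\varrho^2$.
3. Output: the greedy policy $\pi_J$ of $Q_{J-1}$.

All iterations use the same $n$ transitions, and the $Q_j$ are chosen measurably. The Bellman residuals are denoted by $\varepsilon_j=Q_j-\mathcal T^{\pi_j}Q_j$.

## IV. ERROR ANALYSIS

We first reduce the policy loss to the Bellman residuals. We then split the residuals into statistical and approximation errors.

*Definition 1 (Concentration Coefficients):* For a probability measure $\nu$ on $\mathcal Z$, let

$$c_{\nu,\mu}(m)=\sup_{\pi_1,\dots,\pi_m}\Big\|\frac{d(\nu P^{\pi_1}\cdots P^{\pi_m})}{d\mu}\Big\|_\infty,\qquad C_{\nu,\mu}=H^{-2}\sum_{m\ge1}m\gamma^{m-1}c_{\nu,\mu}(m).$$

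Put $\Lambda_2=C_{\nu,\mu}^{1/2}$ and $\Lambda_1=\sup_{m\ge1}c_{\nu,\mu}(m)$.

The coverage condition of [1] is $\Lambda_2<\infty$. It forces the action set to be finite, because constant policies give $\mu(\mathcal X\times\{a\})\ge1/c_{\nu,\mu}(1)$ for every $a$; see also [9]. Finiteness of $\mathcal A$ is therefore no additional restriction. We do not assume that $\mu$ has a density.

*Definition 2 (Hölder Class):* Let $s$ be the largest integer below $\zeta>0$. The class $\mathcal H^\zeta(B)$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $s$ are bounded by $B$, and whose derivatives of order $s$ are $(\zeta-s)$-Hölder with constant $B$ for $\|\cdot\|_\infty$. A function on $\mathcal Z$ belongs to $\mathcal H^\zeta(B)$ if it does so for each action.

*Assumption 1 (Completeness):* For every Borel $v:\mathcal X\to[-\mathcal B,\mathcal B]$, we have $r+\gamma Pv\in\mathcal H^\zeta(B)$.

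This is the completeness assumption of [1] imposed on networks of all sizes, as is needed there to let $n\to\infty$. Indeed, take $Q(x,a)=v(x)$. The admissible $v$ are closed under pointwise limits, by dominated convergence and compactness of $\mathcal H^\zeta(B)$. Repeated pointwise limits of bounded networks give all Borel functions with the same bound.

*Assumption 2 (Intrinsic Dimension):* There are $d_*\in(0,d]$, $c_0\ge1$, and a Borel set $\mathcal X_0$ such that $P(\mathcal X_0|z)=1$ for all $z$, and $\mathcal X_0$ meets at most $c_02^{ld_*}$ dyadic cubes of side $2^{-l}$ for every $l\ge0$.

Dyadic cubes are half-open, except along the upper boundary of $\mathcal X$. Assumption 2 always holds with $d_*=d$.

Let $\vartheta=\min\{1,\zeta/d_*\}$. Put $\omega_N=N^{-\vartheta}$ if $\zeta\ne d_*$, and $\omega_N=N^{-1}\log(2N)$ if $\zeta=d_*$.

*Proposition 1 (Error Propagation):* Let Assumptions 1 and 2 hold, let $q\in\{1,2\}$, and suppose $\Lambda_q<\infty$. Let $Q_0,\dots,Q_{J-1}$ be any bounded Borel functions, with $\pi_j$ greedy for $Q_{j-1}$. Then

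$$\|Q^*-Q^{\pi_J}\|_{L^q(\nu)}\le3\gamma H^2\Lambda_q\max_{1\le j<J}\|\varepsilon_j\|_{L^q(\mu)}+HR_{\max}\tau_J.$$

Here $\tau_J=\gamma^J$ for $J\le J_0:=1+\lceil2H\log(74H)\rceil$, and

$$\tau_J=\gamma^J\min\{1,C\omega_{J-J_0}\}^{J-J_0}\qquad(J>J_0).\tag{4}$$

In particular, $\tau_J\le\gamma^J$ and $\tau_J=J^{-(\vartheta+o(1))J}$.

Proposition 1 does not depend on how the $Q_j$ are fitted. It therefore also improves the last term of (1) for the unmodified algorithm of [1].

To bound the residuals, let $\mathcal V$ consist of the state functions $O(\cdot,a)$ with $O\in\mathcal G_2$, and $Q(\cdot,\pi(\cdot))$ with $Q\in\mathcal G_1$ and $\pi$ greedy for a member of $\mathcal G_1$. Put $\xi_i(v)=R_i+\gamma v(X_{i+1})-(r+\gamma Pv)(S_i)$, and define

$$\begin{aligned}
\mathcal E_{\rm sta}&=\sup_{O\in\mathcal G_2,\,v\in\mathcal V}\Big\{\Big|\frac1n\sum_{i=1}^nO(S_i)\xi_i(v)\Big|-\mu_nO^2\Big\},\\
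\mathcal E_{\rm dep}&=\sup_{O\in\mathcal G_2}\big\{\mu|O|^q-4L_n\,\mu_n|O|^q\big\},\\
\mathcal E_{\rm app}&=\sup_{\lambda,u}\ \inf_{Q\in\mathcal G_1}\|Q-u\|_{L^2(\lambda)}.
\end{aligned}$$

In the last line, $\lambda$ ranges over probability measures on $\mathcal Z_0=\mathcal X_0\times\mathcal A$, and $u$ over members of $\mathcal H^\zeta(B)$ bounded by $\mathcal B$. All three quantities are nonnegative.

*Lemma 1:* Under Assumptions 1 and 2, every iterate of Algorithm 1 satisfies

$$\|\varepsilon_j\|_{L^q(\mu)}\le CL_n\big(\mathcal E_{\rm app}+\varrho+\mathcal E_{\rm sta}/\varrho\big)+2\mathcal E_{\rm dep}^{1/q}.$$

### A. Statistical Error

*Definition 3 ($\alpha$-Mixing):* Let $\alpha_m$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $t\ge1$, $E\in\sigma(S_i:i\le t)$, and $F\in\sigma(S_i:i\ge t+m)$. Set

$$\delta_n=\min_{m\ge1}(\alpha_m+m/n).$$

These coefficients are at most those of the full transition tuples used in [1]. If $\alpha_m\le\bar\alpha e^{-am^\eta}$, then $\delta_n=O((\log n)^{1/\eta}/n)$. If $\alpha_m\le\bar\alpha m^{-b}$, then $\delta_n=O(n^{-b/(1+b)})$.

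*Theorem 1:* Under Assumption 1,

$$\mathbb E\,\mathcal E_{\rm sta}\le C\frac\Gamma n,\qquad \mathbb E\,\mathcal E_{\rm dep}\le C\Big(L_n^2\frac\Gamma n+\delta_n\Big).$$

*Remark 1:* A blocking argument would multiply the complexity $\Gamma$ by a block length. Here the mixing term does not involve the network size.

### B. Approximation Error

*Theorem 2:* Under Assumption 2, there is a constant $C_0$ such that, for each integer $l\ge0$, the conditions $\mathcal W\ge C_02^{ld_*/2}$ and $\mathcal D\ge C_0(l+1)$ imply $\mathcal E_{\rm app}\le C2^{-l\zeta}$.

This auxiliary result follows the local Taylor constructions of [18], [19], and [20]. We include a proof because we need it for arbitrary measures, including $\mu_n$.

## V. NONASYMPTOTIC ERROR BOUNDS

Take $l=\lfloor(\log_2n)/(d_*+2\zeta)\rfloor$ and the smallest width and depth allowed by Theorem 2. Thus

$$\mathcal W\asymp n^{\frac{d_*}{2d_*+4\zeta}},\qquad\mathcal D\asymp\log n.\tag{5}$$

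This choice does not use the mixing coefficients.

*Theorem 3:* Under Assumptions 1 and 2, Algorithm 1 with the choice (5) satisfies

$$\mathbb E\max_{1\le j<J}\|\varepsilon_j\|_{L^q(\mu)}\le C\Big[n^{-\frac{\zeta}{d_*+2\zeta}}(\log n)^3+\delta_n^{1/q}\Big].$$

Our main result follows.

***Theorem 4:*** Let Assumptions 1 and 2 hold, let $q\in\{1,2\}$, and suppose $\Lambda_q<\infty$. For all $n\ge3$ and $J\ge2$, Algorithm 1 with the choice (5) satisfies

$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L^q(\nu)}\le\frac{C\gamma\Lambda_q}{(1-\gamma)^2}\Big[n^{-\frac{\zeta}{d_*+2\zeta}}(\log n)^3+\delta_n^{1/q}\Big]+\frac{R_{\max}}{1-\gamma}\,\tau_J,$$

where $\tau_J$ is as in Proposition 1.

For the lower bounds, fix $\gamma,\zeta,d,d_*$, $b>0$, $R_{\max}=1$, $\mathcal B\ge H$, and $c_0\ge2$. Take $B$ and $\bar\alpha$ sufficiently large in terms of these parameters. Let $\mathfrak M_b$ be the class of problems with $\mathcal A=\{0,1\}$, uniform behavior policy, and $\nu=\mu$ that satisfy Assumptions 1 and 2, $\Lambda_1\le8$, and $\alpha_m\le\bar\alpha m^{-b}$. Put

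$$\chi=\min\Big\{\frac{\zeta}{d_*+2\zeta},\ \frac{b}{q(1+b)}\Big\}.$$

*Theorem 5:* The following statements hold for $q\in\{1,2\}$.

1. Every policy $\widehat\pi$ computed from the trajectory satisfies $\sup_{\mathfrak M_b}\mathbb E\|Q^*-Q^{\widehat\pi}\|_{L^q(\nu)}\ge cn^{-\chi}$.
2. Let $Q_0=0$, with ties resolved in favor of action $0$. For each $J$, there is a problem in $\mathfrak M_b$ on which every sequence with $\max_{1\le j<J}\|\varepsilon_j\|_{L^q(\mu)}\le(cJ^{-\vartheta})^J$ has $Q^*-Q^{\pi_J}\ge(cJ^{-\vartheta})^J$ everywhere. This includes exact policy iteration.
3. For each $J$, there is a problem in $\mathfrak M_b$ on which the greedy policy after $J$ exact value iterations from $0$ has loss at least $c(\gamma/8)^J$ everywhere.

*Corollary 1:* Fix $\epsilon\in(0,1)$ and let

$$J_n=\frac\chi\vartheta\cdot\frac{\log n}{\log\log n}.$$

Run Algorithm 1 with (5), initialized as in part 2 of Theorem 5. If $J\ge(1+\epsilon)J_n$, its worst-case expected loss over $\mathfrak M_b$ is $O(n^{-\chi}(\log n)^3)$. If $J\le(1-\epsilon)J_n$, this loss is at least $n^{-(1-\epsilon)\chi-o(1)}$.

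*Remark 2:* Since $\chi/\vartheta<1$, the choice $J=\lceil\log n/\log\log n\rceil$ suffices for all large $n$, whatever the fixed values of $\gamma,\zeta,d_*$, and $b$. By part 3 of Theorem 5, value iteration needs order $\log n$ steps even with the model known. The factorial phase begins only once $C\omega_{J-J_0}<1$, which can be late if $\gamma$ is near $1$ or $\vartheta$ is small. Before then, (4) gives $\gamma^J$.

## VI. CONCLUSION

We have determined the exponents with which the sample size, polynomial mixing, and the number of iterations enter the error of DAPI under Hölder completeness. A factor $(\log n)^3$ separates the statistical upper and lower bounds. We do not claim optimal dependence of the constants on $\gamma$ or $d$; in particular, the constant multiplying $\delta_n$ grows at least exponentially with the dimension. As in [1], the analysis takes the solution of the empirical minimax problem as given. Continuous actions require a different coverage condition and are not treated here.

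## APPENDIX

Write $\|\cdot\|_0$ for the supremum norm on $\mathcal Z_0$. Applying Assumption 1 to $\pm\mathcal Bv$ and subtracting shows that, for $|v|\le1$ and $B_1=B/(\gamma\mathcal B)$,

$$Pv\in\mathcal H^\zeta(B_1),\qquad |Pv(x,a)-Pv(y,a)|\le dB_1\|x-y\|_\infty^{\min\{\zeta,1\}}.\tag{6}$$

### A. Preliminary Lemma for Proposition 1

*Lemma A.1:* If $f_1,\dots,f_N\ge0$ are Borel functions on $\mathcal X$ with $\sum_jf_j\le1$, then $N^{-1}\sum_j\|Pf_j\|_0\le C\omega_N$.

*Proof:* Fix $a$ and put $u_j=Pf_j(\cdot,a)$. By (6), every signed sum $\sum_j\pm u_j$ lies in $\mathcal H^\zeta(B_1)$. Hence, if a linear functional $\Phi$ is bounded by $M$ on this class, then $\sum_j|\Phi(u_j)|\le M$.

For a dyadic cube $I$ of side $2^{-l}$, let $T_Iu$ be the Taylor polynomial of degree $s$ at its lower corner $x_I$. Let $I'$ be its parent, with $T_{I'}=0$ when $l=0$. Then

$$T_Iu-T_{I'}u=\sum_{|\mathbf k|\le s}\partial^{\mathbf k}(u-T_{I'}u)(x_I)\,\frac{(x-x_I)^{\mathbf k}}{\mathbf k!}.$$

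Each coefficient is linear in $u$. By Taylor's theorem, it is bounded by $C2^{-l(\zeta-|\mathbf k|)}$ on $\mathcal H^\zeta(B_1)$. Therefore

$$\sum_j\sup_I|T_Iu_j-T_{I'}u_j|\le C2^{-l\zeta}.$$

Telescope down to level $L$, where each remainder is at most $C2^{-L\zeta}$. Summing over the cubes that meet $\mathcal X_0$ gives

$$\sum_j\sup_{\mathcal X_0}|u_j|\le C\sum_{l=0}^L2^{l(d_*-\zeta)}+CN2^{-L\zeta}.$$

With $L=\lfloor(\log_2N)/d_*\rfloor$, the right side is at most $CN\omega_N$. Finally, sum over $a$. □

### B. Proof of Proposition 1

*Proof:* For $f\ge0$ on $\mathcal Z$, let $\bar f(x)=\max_af(x,a)$ and $\mathcal Mf=P\bar f$. The operator $\mathcal M$ is monotone, positively homogeneous, and countably subadditive. It uses only the values of $f$ on $\mathcal Z_0$. Since $\mathcal M^mf=P^{\sigma_1}\cdots P^{\sigma_m}f$ for suitable policies $\sigma_i$, Jensen's inequality gives

$$\|\mathcal M^mf\|_{L^q(\nu)}\le c_{\nu,\mu}(m)^{1/q}\|f\|_{L^q(\mu)}.\tag{7}$$

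Define the nonnegative functions $D_j=Q^*-Q^{\pi_j}$, $G_j=V^*-V^{\pi_j}$, and $g(x,a)=V^*(x)-Q^*(x,a)$. They satisfy

$$D_j=\gamma PG_j,\qquad G_j(x)=(g+D_j)(x,\pi_j(x)).\tag{8}$$

*Step 1: The linear recursion.* This step follows [11]. For any $\pi$, we have $Q_j-Q^\pi=\sum_{t\ge0}(\gamma P^\pi)^t(Q_j-\mathcal T^\pi Q_j)$. Also, $\mathcal T^{\pi_{j+1}}Q_j\ge\mathcal T^{\pi_j}Q_j$. Thus both $Q^{\pi_j}-Q_j$ and $Q_j-Q^{\pi_{j+1}}$ are at most $\sum_{t\ge0}\gamma^t\mathcal M^t|\varepsilon_j|$. Now

$$G_{j+1}(x)=\max_aQ^*(x,a)-\max_aQ_j(x,a)+(Q_j-Q^{\pi_{j+1}})(x,\pi_{j+1}(x)),$$

and consequently

$$G_{j+1}\le\bar D_j+u_j,\qquad u_j=2\sum_{t\ge0}\gamma^t\,\overline{\mathcal M^t|\varepsilon_j|}.\tag{9}$$

*Step 2: Levels that decay factorially.* Put $w_1=\gamma HR_{\max}$, and define recursively

$$\phi_j(x)=\sum_ag(x,a)\mathbf 1\{g(x,a)\le8Hw_j\},\qquad w_{j+1}=\gamma\min\{w_j,H\|P\phi_j\|_0\}.$$

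Suppose $w_N>0$. Since $w_{j+1}\le\gamma w_j$, for each $(x,a)$ the ratios $g(x,a)/w_j$ that do not exceed $8H$ have sum at most $8H^2$. Hence $\sum_{j\le N}\phi_j/w_j\le8|\mathcal A|H^2$. Lemma A.1 gives

$$\frac1N\sum_{j=1}^N\frac{w_{j+1}}{\gamma w_j}\le\min\{1,C\omega_N\}.$$

By the inequality of arithmetic and geometric means,

$$w_{N+1}\le HR_{\max}\gamma^{N+1}\min\{1,C\omega_N\}^N.\tag{10}$$

This also holds trivially if $w_N=0$.

*Step 3: The excess over these levels.* Let $E_j=(D_j-w_j)_+$, so that $E_1=0$, and let $\kappa=1-1/(8H)$. We claim that, on $\mathcal Z_0$,

$$E_{j+1}\le\gamma P\max\{(\bar E_j+u_j)/\kappa,\ \bar E_{j+1}\}.\tag{11}$$

By (9), $G_{j+1}\le w_j+\bar E_j+u_j$. This proves (11) when $w_{j+1}=\gamma w_j$. Otherwise $w_{j+1}=\gamma H\|P\phi_j\|_0$, and we distinguish two kinds of state.

- If $g(x,\pi_{j+1}(x))>8Hw_j$, then (8) gives $w_j\le G_{j+1}(x)/(8H)$. Hence $G_{j+1}(x)\le(\bar E_j+u_j)(x)/\kappa$.
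- At every other state, (8) gives $G_{j+1}(x)\le\phi_j(x)+w_{j+1}+\bar E_{j+1}(x)$.

Apply $\gamma P$ and use $\gamma\|P\phi_j\|_0+\gamma w_{j+1}=w_{j+1}$. This proves (11).

Fix an integer $I\ge2$, and put

$$F=\max_{1\le j\le I}\kappa^{I-j}E_j,\qquad e=\sum_{j=1}^{I-1}\kappa^{I-1-j}|\varepsilon_j|,\qquad\beta=\gamma/\kappa^2.$$

Because $\kappa^4\ge(1+\gamma)/2$, we have $\gamma\le\beta\le\beta^2/\gamma\le1-1/(2H)$. Multiply (11) by $\kappa^{I-j-1}$ and maximize over $j<I$ to obtain

$$F\le\beta\mathcal MF+\frac{2\gamma}\kappa\sum_{t\ge1}\gamma^{t-1}\mathcal M^te.$$

Since $F$ is bounded and $\beta<1$, iteration yields

$$E_I\le F\le\frac{2\gamma}\kappa\sum_{m\ge1}m\beta^{m-1}\mathcal M^me\quad\text{on }\mathcal Z_0.\tag{12}$$

*Step 4: The last iterations.* Let $k=\min\{J,J_0\}-1$, $I=J-k$, and $\bar\varepsilon=\max_{1\le j<J}\|\varepsilon_j\|_{L^q(\mu)}$. Applying (8) and (9) $k$ times gives, on all of $\mathcal Z$,

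$$D_J\le\gamma^kw_I+\gamma^k\mathcal M^kE_I+2\sum_{i=0}^{k-1}\sum_{m>i}\gamma^m\mathcal M^m|\varepsilon_{J-1-i}|.$$

The first term is at most $HR_{\max}\tau_J$ by (10). By (7), and Cauchy–Schwarz when $q=2$, the norm of the third is at most

$$2\bar\varepsilon\sum_{m\ge1}m\gamma^mc_{\nu,\mu}(m)^{1/q}\le2\gamma H^2\Lambda_q\bar\varepsilon.$$

The second term vanishes if $J\le J_0$. Otherwise we use

$$\gamma^k\sum_{m\ge1}m\beta^{m-1}c_{\nu,\mu}(m+k)^{1/q}\le4\gamma^{k/2}H^2\Lambda_q.$$

For $q=1$, this follows from $(1-\beta)^{-2}\le4H^2$. For $q=2$, the left side is at most

$$\gamma^{k/2}\Big(\sum_mm(\beta^2/\gamma)^{m-1}\Big)^{1/2}\Big(\sum_mm\gamma^{m+k-1}c_{\nu,\mu}(m+k)\Big)^{1/2}\le2\gamma^{k/2}H^2\Lambda_2.$$

Now $\|e\|_{L^q(\mu)}\le8H\bar\varepsilon$ and $\kappa\ge7/8$. By (7) and (12), the second term has norm at most $74\gamma^{1+k/2}H^3\Lambda_q\bar\varepsilon$. The choice of $J_0$ gives $\gamma^{k/2}\le1/(74H)$, which completes the proof. □

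### C. Proof of Lemma 1

*Proof:* Write $\pi=\pi_j$ and $\sigma=\mathcal B\varrho$, and fix $e>\sqrt3\,\mathcal E_{\rm app}$. Both $Q^\pi$ and $\mathcal T^\pi Q_j$ lie in $\mathcal H^\zeta(B)$ and are bounded by $\mathcal B$. Using $\lambda=(\mu_n+\mu_nP^\pi+\mu)/3$, choose respective approximations $Q^\circ,\widetilde Q\in\mathcal G_1$ with $L^2$ error at most $e$ under each of these three measures. Then $\|Q^\circ-\mathcal T^\pi Q^\circ\|_{L^2(\mu_n)}\le2e$.

For all $Q\in\mathcal G_1$ and $O\in\mathcal O_q$,

$$\big|\widehat{\mathcal L}_\pi(Q,O)-\mu_n[O(Q-\mathcal T^\pi Q)]\big|\le\sigma^2+\mathcal E_{\rm sta}.$$

Comparison with $Q^\circ$ therefore gives $\sup_{O\in\mathcal O_q}|\widehat{\mathcal L}_\pi(Q_j,O)|\le2e\sigma+2\sigma^2+\mathcal E_{\rm sta}$. With $\Delta=Q_j-\widetilde Q$, it follows that

$$\sup_{O\in\mathcal O_q}\mu_n(O\Delta)\le3e\sigma+3\sigma^2+2\mathcal E_{\rm sta}.$$

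We now choose a critic using (3). If $q=1$, take $O=\varrho\operatorname{clip}(t\Delta)$ with $t$ so large that $O=\sigma\operatorname{sign}\Delta$ on the sample. If $q=2$ and $\|\Delta\|_{L^2(\mu_n)}\ge2\sigma$, take $O=\sigma\Delta/\|\Delta\|_{L^2(\mu_n)}$, which is bounded by $\mathcal B$. In these cases, and trivially in the remaining one,

$$\|\Delta\|_{L^q(\mu_n)}\le3e+3\sigma+2\mathcal E_{\rm sta}/\sigma.$$

Since $\Delta/2\in\mathcal G_2$,

$$\|\varepsilon_j\|_{L^q(\mu)}\le e+\|\Delta\|_{L^q(\mu)}\le e+(4L_n)^{1/q}\|\Delta\|_{L^q(\mu_n)}+2\mathcal E_{\rm dep}^{1/q}.$$

Let $e\downarrow\sqrt3\,\mathcal E_{\rm app}$. □

### D. Preliminary Lemmas for Theorem 1

Martingale bounds require a cover chosen independently of the data, and networks with unrestricted weights have no finite cover in the supremum norm. The next lemma supplies a substitute. The idea of embedding a dependent sample in a larger independent one comes from smoothed online learning [21].

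*Lemma A.2:* There are a deterministic set $\mathcal V_0\subset\mathcal V$ with $\log|\mathcal V_0|\le C\Gamma$ and a deterministic map $v\mapsto v^0\in\mathcal V_0$ such that

$$\sup_{v\in\mathcal V}\big\|P|v-v^0|\big\|_\infty\le\frac Cn,\qquad \mathbb E\sup_{v\in\mathcal V}\sum_{i=1}^{n+1}|v-v^0|(X_i)\le C\Gamma.$$

*Proof:* We use two published bounds. ReLU networks with $U$ parameters and $D$ layers have pseudodimension $O(UD\log U)$ [22]. A $[0,1]$-valued class of pseudodimension $V$ has an $\epsilon$-cover in $L^1(\lambda)$ of size at most $\mathrm e(V+1)(2\mathrm e/\epsilon)^V$, for every probability measure $\lambda$ [23].

A member of $\mathcal V$ is determined by at most $|\mathcal A|$ networks and $|\mathcal A|^2$ indicators $\mathbf 1\{Q'(x,a)>Q'(x,a')\}$. Each indicator is a thresholded network. Covering these components separately shows that, for every $\lambda$ and $\epsilon\le1/2$,

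$$\mathcal V\text{ has a }\mathcal B\epsilon\text{-cover in }L^1(\lambda)\text{ of log-cardinality at most }C\frac{\Gamma}{\log n}\log\frac1\epsilon.\tag{13}$$

The centers may be taken in $\mathcal V$.

By (6), we can partition $\mathcal Z$ into $N$ cells, with $\log N\le C\log n$, so that $Pv$ oscillates by at most $1/n$ on each cell whenever $|v|\le1$. Choose a point $z_k$ in each cell and put $\lambda=N^{-1}\sum_kP(\cdot|z_k)$. Let $\mathcal V_0$ be a cover from (13) with $\epsilon=1/(nN)$, and let $v^0$ be a nearest center. Then

$$P|v-v^0|(z)\le N\lambda|v-v^0|+2\mathcal B/n\le3\mathcal B/n.$$

Next take independent variables $U_{ik}\sim P(\cdot|z_k)$, for $i\le n$ and $k\le N$. By successive maximal couplings, realize the chain so that, given that $S_i$ is in cell $k$, we have $X_{i+1}=U_{ik}$ except with probability at most $1/n$. The expected number of exceptions is at most one. It therefore suffices to bound $\mathbb ET$, where

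$$T=\sup_u\sum_{i,k}u(U_{ik})$$

and $u$ ranges over the $[0,1]$-valued functions $|v-v^0|/(2\mathcal B)$.

For each $u$, the sum has mean $nN\lambda u\le1/2$. Given the array, (13) shows that the vectors $(u(U_{ik}))_{i,k}$ have an internal $\ell_1$-cover of radius one and log-cardinality at most $C\Gamma$. Their squared Euclidean norms are at most $T$. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\mathbb ET\le5/2+C\sqrt{\Gamma\,\mathbb ET}$. Hence $\mathbb ET\le C\Gamma$. □

*Lemma A.3:* There is a random measure $\lambda$ with $\mathbb E\lambda(\mathcal Z)\le C\delta_n$ such that

$$\mu\le2\sum_{k=1}^{L_n}\mu_nK^k+\lambda.$$

*Proof:* By (6), partition $\mathcal Z$ into $N_0\le C$ cells on which every $K\mathbf 1_E$ oscillates by at most $1/2$. Call a cell $I$ good if $\mu_n(I)>\mu(I)/2$. Let $\Omega$ be the union of the other cells.

We first bound $\mathbb E\mu(\Omega)$ by a convex-function argument in the spirit of [24]. Fix a cell $I$ with $p=\mu(I)>0$. Put $Y_i=p-\mathbf 1_I(S_i)$ and $T_i=\sum_{t=1}^iY_t$, with $T_i=0$ for $i\le0$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{1,2y_+/(np)\}$. Since $|Y_i|\le1$, the mean value theorem gives

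$$\psi(T_i)-\psi(T_{i-1})\le\psi'(T_{i-m})Y_i+\frac{2m}{np}|Y_i|.$$

Because $\psi'\in[0,1]$, integration over its level sets shows that the first term has mean at most $\alpha_m$. Also, $\mathbb E|Y_i|\le2p$. Thus $\mathbb E\psi(T_n)\le n\alpha_m+4m$. If $I$ is not good, then $\psi(T_n)\ge np/4$. Therefore $p\,\mathbb P(I\text{ is not good})\le4\alpha_m+16m/n$, and

$$\mathbb E\mu(\Omega)\le16N_0\delta_n.$$

Now set $\lambda_0=\mu$ and define

$$\widetilde\lambda_k=\sum_{I\text{ good}}\lambda_k(I)\,\mu_n(\cdot\,|I),\qquad\lambda_{k+1}=(\lambda_kK-\widetilde\lambda_kK)_+.$$

By induction, $\lambda_{k+1}\le\lambda_kK\le\mu K=\mu$. The definition of a good cell then gives $\widetilde\lambda_k\le2\mu_n$. The measures $\lambda_k$ and $\widetilde\lambda_k$ give equal mass to each good cell, so the oscillation bound yields

$$\lambda_{k+1}(\mathcal Z)\le\lambda_k(\Omega)+\tfrac12\lambda_k(\Omega^c)\le\tfrac12\lambda_k(\mathcal Z)+\tfrac12\mu(\Omega).$$

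Hence $\lambda=\lambda_{L_n}$ has mass at most $1/n+\mu(\Omega)$, and $1/n\le\delta_n$. Finally, for $0\le k<L_n$,

$$\lambda_kK^{L_n-k}\le2\mu_nK^{L_n-k}+\lambda_{k+1}K^{L_n-k-1}.$$

Chain these inequalities and use $\lambda_0K^{L_n}=\mu$. □

### E. Proof of Theorem 1

*Proof:* For $O\in\mathcal G_2$, define $O^0$ by applying the map of Lemma A.2 to each action. The number of pairs $(O^0,v^0)$ is at most $\exp(C\Gamma)$.

Given the history up to $S_i$, the variable $\xi_i(v^0)$ is centered and lies in an interval of length $2\mathcal B$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\frac2{\mathcal B^2}\sum_{i=1}^n\big[\pm O^0(S_i)\xi_i(v^0)-O^0(S_i)^2\big]\Big)\le1.$$

By Jensen's inequality, the expected maximum of these sums over all pairs and both signs is at most $C\Gamma$. Replacing $(O^0,v^0)$ by $(O,v)$ changes the $i$th summand by at most

$$C\big(|O-O^0|(S_i)+|v-v^0|(X_{i+1})+P|v-v^0|(S_i)\big).$$

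Lemma A.2 now proves the first assertion.

For the second, write $f=|O/\mathcal B|^q$ and $f^0=|O^0/\mathcal B|^q$, and fix $1\le k\le L_n$. Since $\mathrm e^{-y}\le1-y/2$ on $[0,1]$,

$$\mathbb E\big[\exp\big(\tfrac12K^kf^0(S_i)-f^0(S_{i+k})\big)\,\big|\,S_1,\dots,S_i\big]\le1.$$

Split the indices $i\le n-k$ into residue classes modulo $k$. Within each class, the product of these exponentials has mean at most one. Thus the maximum over $f^0$ of $\sum_i[K^kf^0(S_i)-2f^0(S_{i+k})]$ along that class has mean at most $C\Gamma$. The last $k$ indices contribute at most $k$.

Lemma A.2 also gives $\|K^k|f-f^0|\|_\infty\le C/n$ and $\mathbb E\sup_f\mu_n|f-f^0|\le C\Gamma/n$. Therefore

$$\mathbb E\sup_f\big(\mu_nK^kf-2\mu_nf\big)\le Ck\Gamma/n.$$

By Lemma A.3,

$$\mu f-4L_n\mu_nf\le2\sum_{k=1}^{L_n}(\mu_nK^kf-2\mu_nf)+\lambda(\mathcal Z).$$

Taking suprema and expectations completes the proof. □

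### F. Proof of Theorem 2

*Proof:* We use two known facts. A ReLU network with two hidden layers of width $4\lceil\sqrt N\rceil$ can interpolate any real values at any $N$ distinct points [25]. Multiplication on a fixed bounded square can be approximated uniformly to accuracy $\epsilon$ with constant width and depth $O(\log(1/\epsilon))$ [18], [19].

Fix an action and $u\in\mathcal H^\zeta(B)$ with $|u|\le\mathcal B$. Let

$$b_t(y)=(1+t(y-\tfrac12))_+-(t(y-\tfrac12))_+.$$

For each $y$, this equals $\mathbf 1\{y\ge1/2\}$ for all large $t$. Iterating $y\mapsto2y-b_t(y)$ in each coordinate extracts $l$ binary digits. Hence a network of width $C$ and depth $C(l+1)$ outputs $(x,x_I)$, where $x_I$ is the lower corner of the level-$l$ cube containing $x$. For each $x$, this output is exact for all large $t$.

At most $c_02^{ld_*}$ corners arise from $\mathcal X_0$. For each $|\mathbf k|\le s$, interpolate $x_I\mapsto\partial^{\mathbf k}u(x_I)$ at these corners, using total width $C2^{ld_*/2}$. Evaluate the Taylor polynomial to accuracy $2^{-l\zeta}$ by approximate multiplications, and clip the result. The resulting network $\phi_t$ has the stated size and satisfies

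$$\limsup_{t\to\infty}|\phi_t(x)-u(x)|\le C2^{-l\zeta}\qquad(x\in\mathcal X_0).$$

The errors are bounded by $2\mathcal B$. The reverse Fatou lemma therefore gives the same bound in $L^2(\lambda)$ for every probability measure $\lambda$ on $\mathcal Z_0$. □

### G. Proofs of Theorems 3 and 4

*Proof:* Under (5), $\mathcal E_{\rm app}\le Cn^{-\zeta/(d_*+2\zeta)}$ and $\sqrt{\Gamma/n}\le Cn^{-\zeta/(d_*+2\zeta)}(\log n)^2$. If $L_n\sqrt{\Gamma/n}>1$, Theorem 3 follows from $|\varepsilon_j|\le2\mathcal B$.

Otherwise $\varrho=\sqrt{\Gamma/n}$ and $(L_n^2\varrho^2)^{1/q}\le L_n\varrho$. The bound in Lemma 1 does not depend on $j$, so Theorem 1 and Jensen's inequality give

$$\mathbb E\max_j\|\varepsilon_j\|_{L^q(\mu)}\le C\big(L_n\mathcal E_{\rm app}+L_n\varrho+\delta_n^{1/q}\big).$$

This proves Theorem 3. Applying Proposition 1 to each realization of the data proves Theorem 4. □

### H. Proof of Theorem 5

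*Proof:* Given $N\ge1$, let $L$ be the least integer with $2^{Ld_*}\ge N+1$, and put $h=2^{-L}\asymp N^{-1/d_*}$. Starting from $\mathcal X$, select $\lceil2^{ld_*}\rceil$ cubes at each level $l\le L$ among the children of those already selected. Let $\mathcal X_0=\{x_0,\dots,x_N\}$ consist of the centers of $N+1$ selected cubes of level $L$. This set satisfies the counting condition of Assumption 2 with $c_0=2$.

Let $\psi_k$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside the cube of $x_k$, with $\psi_k(x_k)=1$. Then $h^\zeta\sum_k\theta_k\psi_k\in\mathcal H^\zeta(C)$ whenever $|\theta_k|\le1$, with $C$ depending only on $d$ and $\zeta$. This verifies Assumption 1 in every construction below.

*Part 1, first exponent.* This is the classical hypercube argument. Take $N=\lceil n^{d_*/(d_*+2\zeta)}\rceil$ and let every transition be uniform on $\mathcal X_0$. Then $\alpha_m=0$ and $\Lambda_1=2$. For $\sigma\in\{-1,1\}^{N+1}$, use Bernoulli rewards with mean $\frac12+\frac a4h^\zeta\sum_k\sigma_k\psi_k(x)$.

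The loss $Q^*-Q^\pi$ is constant. It equals $\gamma Hh^\zeta/4$ times the average over $k$ of the probability that $\pi$ takes the wrong action at $x_k$. Changing one sign changes the data law by Kullback–Leibler divergence at most $Cnh^{2\zeta}/N\le C$. By Assouad's lemma [26, Theorem 2.12], every estimator gets an expected fraction at least $c$ of the signs wrong for some $\sigma$. The loss is thus at least $cn^{-\zeta/(d_*+2\zeta)}$.

*Part 1, second exponent.* Take $N=1$, $T=n^{1/(1+b)}$, and $p=T^{-b}/4$. From $(x,a)$, move to $x_1$ with probability $p/T+(1-1/T)\psi_1(x)$, and otherwise to $x_0$. The stationary mass of $x_1$ is $p$, and $\Lambda_1=2$. By the Markov property,

$$\alpha_m\le\int\|K^m(\cdot|z)-\mu\|_{\rm TV}\,\mu(dz)\le2p\,\mathrm e^{-m/T}\le(b/\mathrm e)^bm^{-b}.$$

Consider the two deterministic rewards $\frac12\pm\frac a4\psi_1(x)$. With probability at least $1-p-np/T\ge1/2$, the trajectory avoids $x_1$, and the two data laws agree on this event. The two probabilities of taking the wrong action at $x_1$ sum to one. The loss at $(x_1,a)$ is at least $\gamma(1-1/T)/4$ times that probability. For one of the two signs, the expected $L^q(\nu)$ loss is therefore at least $cp^{1/q}\ge cn^{-b/(q(1+b))}$.

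*Part 2.* Take $N=J$. Writing $[x]$ for the unit mass at $x$, let $\lambda=\frac12[x_0]+\frac1{2N}\sum_{k=1}^N[x_k]$. Define transitions and deterministic rewards by

$$P(\cdot|x,a)=\lambda+a\sum_{k=1}^Np_k(x)\big([x_k]-[x_0]\big),\qquad r(x,a)=\frac12-a\sum_{k=0}^Nt_k\psi_k(x),$$

where $|t_k|\le\Delta_0:=h^\zeta/2$. The functions $p_k$ and a parameter $\theta\asymp J^{-\vartheta}$ are chosen as follows.

- If $\zeta<d_*$, let $p_k=h^\zeta\psi_{k+1}/4$, with $\psi_{N+1}=0$, and $\theta=\gamma h^\zeta/4$.
- If $\zeta\ge d_*$, let $p_k=1/(4N)$ and $\theta=\gamma/(4N)$.

In both cases $P(\cdot|z)\ge\lambda/2$, so $\alpha_m\le2^{-m}$. The stationary mass of $x_0$ is at least $1/4$, and that of each other $x_k$ is at least $1/(2N)$. If $x_1,\dots,x_N$ have probabilities at most $y$, then after one step of any policy they have probabilities at most $1/(2N)+\max\{1/(4N),y/4\}$. The bound $y\le1/N$ therefore holds at stationarity and persists under all policies. Hence $\Lambda_1\le8$.

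For $0\le j<N$, let $\sigma_j$ be a policy that, on $\mathcal X_0$, takes action $1$ exactly at $x_1,\dots,x_j$. Put $A^j_k=Q^{\sigma_j}(x_k,1)-Q^{\sigma_j}(x_k,0)$. Since $Q^{\sigma_j}(\cdot,0)$ is constant and equals $V^{\sigma_j}(x_0)$,

$$A_k^j=-t_k+\gamma\sum_{i=1}^jp_i(x_k)A_i^j.\tag{14}$$

Set $t_0=\Delta_0$, $t_1=-\Delta_0/2$, and $v_k=(\Delta_0/2)(\theta/2)^{k-1}$. We choose the remaining $t_k$ so that

$$A_k^j\ge v_N\ \text{ for }1\le k\le j+1,\qquad A^j_k\le-v_N\ \text{ for all other }k.\tag{15}$$

If $\zeta<d_*$, take $t_k=v_k$ for $k\ge2$. Then (14) gives $A_k^j=v_k$ for $1\le k\le j+1$, and $A_k^j=-t_k$ otherwise. This proves (15).

If $\zeta\ge d_*$, then (14) reads $A_k^j=y_j-t_k$, where $y_j=\theta\sum_{i=1}^j(y_j-t_i)$ and $y_0=0$. Put $y_{-1}=-\Delta_0$ and choose $t_j=(y_{j-1}+y_{j-2})/2$ recursively. The increments $\Delta_j=y_j-y_{j-1}$ satisfy

$$(1-j\theta)\Delta_j=\theta(y_{j-1}-t_j)=\theta\Delta_{j-1}/2.$$

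Thus $\theta/2\le\Delta_j/\Delta_{j-1}\le1/6$ and $0\le y_j\le\Delta_0/5$ for $j\ge1$. The sequence $t_1,t_2,\dots$ increases, with $y_j-t_{j+1}=\Delta_j/2$ and $y_j-t_{j+2}=-\Delta_{j+1}/2$. This again proves (15).

Each point of $\mathcal Z_0$ has $\mu$-mass at least $1/(8N)$. Consequently

$$\|Q_j-Q^{\pi_j}\|_0\le H\|\varepsilon_j\|_0\le8NH\|\varepsilon_j\|_{L^q(\mu)}.$$

Suppose all residual norms are below $v_N/(16NH)$. Then (15) and induction give $\pi_j=\sigma_{j-1}$ on $\mathcal X_0$ for $j\le J$. In particular, $(V^*-V^{\pi_J})(x_N)\ge A_N^{N-1}\ge v_N$. By (8), $Q^*-Q^{\pi_J}\ge\gamma v_N/(2N)$ everywhere. For small enough $c$, both $v_N/(16NH)$ and $\gamma v_N/(2N)$ exceed $(cJ^{-\vartheta})^J$.

*Part 3.* Use the same model with $N=2$, $p_k=1/8$, $\theta=\gamma/8$, $t_0=\Delta_0$, and $t_1=-\Delta_0$. Put $y_j=\Delta_0\sum_{i=1}^{j-1}\theta^i$ and $t_2=(y_J+y_\infty)/2$. By induction, for $1\le j\le J$, the $j$th value iterate has action difference $y_j-t_k$ at $x_k$. Its greedy policy is thus $\sigma_1$. By (14), $A_2^1=y_\infty-t_2\ge\Delta_0\theta^J/2$. The loss is at least $\gamma A_2^1/4$ everywhere. □

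### I. Proof of Corollary 1

*Proof:* If $J\ge(1+\epsilon)J_n$, then (4) gives $\tau_J\le n^{-(1+\epsilon)\chi+o(1)}$, and Theorem 4 proves the upper bound.

If $J\le(1-\epsilon)J_n$, then $(cJ^{-\vartheta})^J\ge n^{-(1-\epsilon)\chi-o(1)}$. Theorem 3 holds uniformly over $\mathfrak M_b$. By Markov's inequality, the residual condition in part 2 of Theorem 5 therefore holds with probability tending to one. That part gives the lower bound. □
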